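# Secret Sketches for First Order Methods: Blind Attacks and a Sharp Threshold in the Number of Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sketched federated learning, $N$ clients compress their $d$-dimensional gradients with a shared random matrix, and a server averages the results. The known attacks on this scheme use the sketching matrices and the model weights. The server needs neither, so the clients can keep both secret. We determine what the server then learns, for analytic strongly convex losses in general position. For Gaussian sketches of any size there is a sharp threshold. If $N\ge d+1$, finitely many rounds determine every local loss in a parametric family, up to a common change of coordinates. For least squares the attack is efficient. If $2\le N\le d$, the infinite transcript determines the global Hessian and the local gradients at the optimum, up to rotation, and determines nothing else. The standard discrete sketches have no such threshold: with two clients, the server recovers the matrices in polynomial time, up to a signed permutation of coordinates.

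## 1 Introduction

Federated learning keeps training data on the clients, but the gradients that clients send are both long and revealing. Song, Wang, Yu and Zhang [SWYZ23] study both issues for the sketch-and-de-sketch method. Client $c$ sends $R_t\nabla f_c(w_t)$, where $R_t\in\mathbb R^{b\times d}$ is a fresh random matrix common to all clients. The server returns the average $\bar y_t$, and each client sets $w_{t+1}=w_t-\eta R_t^\top\bar y_t$. They prove convergence. Under non-degeneracy conditions, they also prove that an attacker who sees $R_t$, $w_t$ and a client's messages for enough rounds recovers that client's data.

However, the server in this algorithm only takes averages. The clients can generate $w_0$ and every $R_t$ from a seed that the server never receives. This leaves training unchanged and removes the inputs of the attack. It suggests the following question:

> *What does the server learn if the sketches and the model are kept secret?*

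Moving the losses and the iterates by one rigid motion, and rotating the sketches accordingly, changes no message. It also preserves the law of a Gaussian sketch. So we ask for recovery up to a choice of coordinates.

Each round gives the server $bN$ numbers and introduces $bd$ unknowns, which points to a threshold at $N=d+1$. This count proves neither direction. Above the threshold, the equations are nonlinear and involve a hidden trajectory. Below it, the server has infinitely many samples from a known distribution of sketches. In fact, two clients sending one number each per round reveal the whole spectrum of the global Hessian.

**Our contributions:**

- For $N\ge d+1$ and any analytic model with $m$ data parameters, $3(m+d+1)$ rounds determine all losses, and all later sketches and iterates, up to one affine map. Further rounds reduce this map to a rigid motion (Theorem 4.1).
- For least squares, linear regression on $O(d^3)$ late rounds carries out the attack (Theorem 4.4).
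- For $2\le N\le d$, we characterize what can be learned from the infinite transcript. It is the Hessian of the average loss and the local gradients at the optimum, up to rotation (Corollary 5.3). In particular, the threshold $d+1$ is exact even with unlimited rounds and computation.
- For AMS, SRHT, CountSketch and block sparse embeddings, two clients suffice to recover the secret matrices in polynomial time (Theorem 6.1).

**Roadmap.** Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat the two sides of the threshold. Section 6 treats discrete sketches, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Related Work

**Gradient Leakage.** Gradient matching goes back to [ZLH19]. The closest result to ours is the multi-round attack of [SWYZ23, Section 7.3], which knows the sketches and the weights. The passive attacks on least squares in [DXN+22], and the reconstruction from zeroth-order updates in [WT26], also observe the iterates. We know of no earlier recovery theorem for this algorithm when both are hidden.

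**Privacy from Hidden Sketches.** A secret Gaussian projection can provide differential privacy [BBDS12]. In federated learning, [LLSS19] studies CountSketch under a distributional assumption on the gradients, and [LCB25] combines a Gaussian sketch with additive noise and composes over rounds. The work [GRS25] shows that the randomness of zeroth-order descent does not by itself give differential privacy. These results concern indistinguishability of neighboring inputs. They do not identify which features of the losses the transcript determines.

**Identification.** Sontag [S02] bounds the number of generic experiments that identify an analytic system, and [BHOT26] treats identification from one experiment. In both, the inputs are known. We adapt Sontag's dimension count to hidden inputs. The principle that surplus outputs permit blind identification is classical for linear channels [MDCM95]. Our impossibility proof borrows the idea of shadowing from hyperbolic dynamics [P00] and an averaging argument from [FK83].

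**Hidden Subset Sums.** Section 6 uses the orthogonal lattice attack of [NS99], followed by linearization and diagonalization as in [VP96, CG20]. Such tools have been applied to ReLU activation patterns [LLG+24] and to decentralized aggregation [YJBL26]. Our addition is that convergence of training turns the messages into a hidden subset sum instance with exponentially small noise.

**Notations.** We write $DF$ for a Jacobian, $A^\dagger$ for a pseudo-inverse, $\mathbf 1$ for the all-ones vector and $e_i$ for a standard basis vector. The norm $\|\cdot\|$ is Euclidean or spectral.

## 3 Problem Setup

Let $d,N\ge2$ and $1\le b\le d$. An *instance* is a map $F=(f_1,\dots,f_N):\mathbb R^d\to\mathbb R^N$. Put $f=\frac1N\sum_cf_c$.

**Assumption 3.1.** Each $f_c$ is real analytic, $L$-smooth and $\mu$-strongly convex, where $0<\mu<L$. The step size is public and satisfies $0<\eta\le 1/((1+3d/b)L)$.

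Ridge regression and regularized logistic regression are examples. The point $w_0\sim\mathcal N(0,I_d)$ and the matrices $R_0,R_1,\dots$ are independent and secret. Except in Section 6, $R_t$ has independent $\mathcal N(0,1/b)$ entries. With one local step, the algorithm of [SWYZ23] is
$$y_{c,t}=R_t\nabla f_c(w_t),\qquad \bar y_t=\frac1N\sum_cy_{c,t},\qquad w_{t+1}=w_t-\eta R_t^\top\bar y_t .$$
The server follows the protocol. Its *transcript* is the sequence of real matrices $Y_t=DF(w_t)R_t^\top$, whose rows are the messages. From it the server can compute
$$z_t:=-\eta Y_t\bar y_t=DF(w_t)(w_{t+1}-w_t).\tag{1}$$

Let $w^*$ minimize $f$, and write
$$H=\nabla^2f(w^*),\qquad g_c=\nabla f_c(w^*),\qquad G=DF(w^*),\qquad S_t=R_t^\top R_t .$$
Note that $\sum_cg_c=0$.

**Definition 3.2.** The *core* of $F$ is $(H,g_1,\dots,g_N)$ up to a simultaneous orthogonal change of basis. The instance is in *general position* if $\operatorname{rank}G=\min\{N-1,d\}$ and the vectors $H^jg_c$, for $j\ge0$ and $c\in[N]$, span $\mathbb R^d$.

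Almost every quadratic instance is in general position.

**Fact 3.3** ([SWYZ23, proof of Theorem E.1]). For every sketch considered in this paper,
$$\mathbb E[f(w_{t+1})-f(w^*)\mid w_0,\dots,w_t]\le(1-\mu\eta)(f(w_t)-f(w^*)).$$

## 4 Attack with $d+1$ Clients

### 4.1 Exact Recovery for Analytic Models

Suppose $F=F(\cdot\,;x)$. The unknown $x$ collects the data of all clients and lies in an open subset of $\mathbb R^m$. The family is known and jointly analytic.

Given a guess $F'=F(\cdot\,;x')$ and a guess $w_0'$, the server computes the *shadow run*
$$R_t'^\top=DF'(w_t')^\dagger Y_t,\qquad w'_{t+1}=w'_t+DF'(w_t')^\dagger z_t,\qquad \rho_t=\|Y_t-DF'(w'_t)R_t'^\top\|_F^2 .$$
The run is defined as long as $DF'(w'_t)$ has rank $d$. The guess *explains* $T$ rounds if the run is defined and $\rho_t=0$ for all $t<T$.

**Theorem 4.1.** Let $N\ge d+1$, let $F$ be in general position, and let $T=3(m+d+1)$. Almost surely the truth explains $T$ rounds. Moreover, for every guess that does so, there is an invertible affine map $\phi(w)=Aw+a$ such that $F'\circ\phi-F$ is constant and
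$$w_t'=\phi(w_t),\qquad R_t'=R_tA^\top\qquad\text{for all }t\ge T.$$

The server can then fix the metric. Let $\widehat\Sigma$ and $\bar S$ be the averages of $R_t'^\top R_t'$ and $S_t$ over $n\ge d$ further rounds, so that $\widehat\Sigma=A\bar SA^\top$. Changing coordinates by $\widehat\Sigma^{-1/2}$ replaces $A$ by a matrix $Q$ with $Q^\top Q=\bar S^{-1}$, which tends to $I_d$ almost surely. For least squares, this gives every client's feature covariance matrix up to one common rotation.

Call $w$ *regular* if $\nabla f(w)\ne0$ and $DF(w)$ has rank $d$. The key step is that a wrong guess cannot survive three rounds for an open set of sketches.

**Lemma 4.2.** Fix $w_0$, $w_0'$ and an analytic $F'$. Suppose that, for a nonempty open set of $(R_0,R_1,R_2)$, the points $w_0,w_1,w_2$ are regular and the guess explains three rounds. Then $F'\circ\phi-F$ is constant for an invertible affine $\phi$ with $\phi(w_0)=w_0'$.

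*Proof.* Shrink the open set to a product on which $\bar y_0,\bar y_1\neq0$. The map $R\mapsto R^\top Rg$ is open where $Rg\ne0$. Indeed, its derivative in the direction $Rgv^\top$ is $(\|Rg\|^2I+R^\top Rgg^\top)v$, and this matrix has eigenvalues $\|Rg\|^2$ and $2\|Rg\|^2$. So $w_1$ ranges over an open set, and so does $w_2$ for each fixed $w_1$.

Write $J\sim J'$ if the matrix $[J\ J']$ has rank at most $d$. This is a polynomial condition. Varying $R_t$ in the equation $\rho_t=0$ shows that $DF'(w'_t)$ and $DF(w_t)$ have the same range.

At $t=0$ this gives $DF'(w_0')A=DF(w_0)$ with $A$ invertible. Replace $F'$ by $w\mapsto F'(w_0'+A(w-w_0))$. We may then assume that $w_0'=w_0$ and $w_1'=w_1$.

At $t=1$ we get $DF'(v)\sim DF(v)$ on an open set, and hence for all $v$. Fix $w_1$, and let
$$B=DF'(w_1)^\dagger DF(w_1),\qquad \psi(v)=w_1+B(v-w_1).$$
Then $B$ is invertible, and $w_2'=\psi(w_2)$ by (1).

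At $t=2$ we get $DF'(\psi(v))\sim DF(v)$ on an open set, and hence for all $v$. Since $DF'$ has rank $d$ on a dense set, the two relations imply
$$DF(\psi(v))\sim DF(v)\quad\text{for all }v.$$
Take $v=\psi^{-1}(w^*)$. Since $G$ has rank $d$, the range of $DF(v)$ lies in that of $G$, which is orthogonal to $\mathbf 1$. Thus $\nabla f(v)=0$, so $\psi$ fixes $w^*$.

Near $w^*$, let $\pi(v)$ be the orthogonal projection of $\mathbf 1$ onto the range of $DF(v)$:
$$\pi(v)=N\,DF(v)\big(DF(v)^\top DF(v)\big)^{-1}\nabla f(v).$$
We have $\pi\circ\psi=\pi$, and $D\pi(w^*)=NG(G^\top G)^{-1}H$ is injective. The chain rule gives $B=I$, that is, $DF'(w_1)=DF(w_1)$. This holds for an open set of $w_1$, and so everywhere. ∎

*Proof of Theorem 4.1.* Regular points form an open set of full measure, and each $w_t$ has a density (Lemma A.2). So almost surely all iterates are regular and the truth explains the transcript.

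Fix a regular $w_0$. Split the sketches into $k=m+d+1$ consecutive triples $\omega_1,\dots,\omega_k$. Let $\varphi_j$ be the sum of the $\rho_t$ in the $j$-th triple. It is analytic on the open set of $(x',w'_0,\omega)$ where the iterates are regular and the shadow run is defined. It does not depend on $\omega_{j+1},\dots,\omega_k$.

Consider a guess that explains $T$ rounds. Suppose some $\varphi_j$, as a function of $\omega_j$ alone, vanishes near the actual value. Then Lemma 4.2 supplies $\phi$. Since $DF'(\phi(w))A=DF(w)$, induction gives $R'_t=R_tA^\top$ and $w_t'=\phi(w_t)$ from that triple on.

Otherwise, analyticity gives multi-indices $\alpha_j$ such that
$$\partial_{\omega_j}^{\alpha_j}\varphi_j=0,\qquad \nabla_{\omega_j}\partial_{\omega_j}^{\alpha_j}\varphi_j\ne0\qquad(j=1,\dots,k).$$
The Jacobian of these $k$ equations in $\omega$ is block triangular and has rank $k$. For fixed multi-indices, they therefore define a submanifold of codimension $k>m+d$. Its projection to $\omega$ has measure zero. There are only countably many multi-indices, so this case has probability zero. ∎

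**Remark 4.3.** For quadratic losses with $N=d+1$ and $b=1$, the round count is optimal up to a factor $3+o(1)$. Here $m=Nd(d+3)/2$. By the constant rank theorem, near almost every true configuration the explaining guesses form a manifold of dimension at least $m+d-Tb(N-d)$. Guesses with $F'$ affinely equivalent to $F$ form a set of dimension at most $d^2+2d$. So recovery requires $Tb(N-d)\ge m-d^2-d$.

### 4.2 An Efficient Attack on Least Squares

Late in training, the local gradients are nearly constant. The messages of $d$ clients then display the rows of $R_t$ in a fixed unknown basis, with a small error. The attack reads the local Hessians from this error.

**Theorem 4.4.** Let $N\ge d+1$, let the losses be quadratic, and suppose the matrix $G_0$ with rows $g_1,\dots,g_d$ is invertible. Let $\epsilon,\delta\in(0,1)$, and let $\Lambda\ge2$ bound $L$, $1/\mu$, $1/\eta$, $\|w^*\|$, $\|G\|$, $\|G_0^{-1}\|$ and $1/\delta$. Fix
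$$t_0\ge \operatorname{poly}(d)\log(\Lambda/\epsilon)/(\mu\eta),$$
and let $J$ consist of the first $d$ rows of $DF(w_{t_0})$. With probability at least $1-\delta$, the server computes within $\epsilon$ all non-constant coefficients of the polynomials
$$v\mapsto f_c(w_{t_0}+J^{-1}v),\qquad c\in[N].$$
It uses $O(d^3)$ rounds starting at $t_0$ and $N\operatorname{poly}(d)$ arithmetic operations.

The algorithm and its analysis are in Appendix B.

## 5 What at Most $d$ Clients Reveal

We first show that the core always leaks.

**Theorem 5.1.** For every $N\ge2$ and $k\ge0$, there is a measurable function of the infinite transcript that equals $GH^kG^\top$ almost surely on every instance. In general position, these matrices determine the core.

The proof, in Appendix C, waits for rounds in which client $c$ sends an unusually long message. Such a round resets the hidden gradient to approximately a known multiple of $Hg_c$.

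In the other direction, losses with the same core can be deformed into each other with only a gradual change in the law of the *entire* transcript.

**Theorem 5.2.** Let $N\le d$. Let $F$ and $F'$ have the same $w^*$, $H$ and $G$, with $\operatorname{rank}G=N-1$. Let $P^\theta$ be the law of the infinite transcript of $F^\theta=(1-\theta)F+\theta F'$. Then $\theta\mapsto P^\theta$ is continuous in total variation on $[0,1]$.

The proof, in Appendix D, maps each typical trajectory of $F$ to a trajectory of $F^\theta$ with the same values $z_t$. The two trajectories approach each other faster than they approach $w^*$. As a result, the changes in likelihood are summable over all rounds.

Let $\mathcal C$ be the class of all instances in general position, or of the quadratic ones. Call $\chi:\mathcal C\to\mathbb R$ *learnable* if some measurable function of the infinite transcript equals $\chi(F)$ almost surely for every $F\in\mathcal C$.

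**Corollary 5.3.** Let $2\le N\le d$, and let $\chi$ be invariant under rigid motions of $\mathbb R^d$. If $\chi$ is learnable, then it depends only on the core. Conversely, every Borel function of the core is learnable.

*Proof.* The converse is Theorem 5.1. Suppose $F$ and $F'$ have the same core. After a rigid motion they share $w^*$, $H$ and $G$, and then every $F^\theta$ lies in $\mathcal C$. If $\chi$ is learnable and $\chi(F^\theta)\ne\chi(F^{\theta'})$, then $P^\theta$ and $P^{\theta'}$ are at distance one. By Theorem 5.2, $\chi(F^\theta)$ is locally constant in $\theta$, and hence constant. ∎

For example, $\operatorname{tr}(H^{-1}\nabla^2f_1(w^*))$ is invariant under affine maps, so with $d+1$ clients Theorem 4.1 recovers it in finitely many rounds. With $d$ clients it is not learnable, even for least squares. Adding a small multiple of $f$ to $f_1$ and subtracting it from $f_2$ changes this number and preserves the core.

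## 6 Attack on Discrete Sketches

Now let $R_t$ be an AMS, SRHT, CountSketch or block sparse embedding matrix [SWYZ23, Appendix D], with fully independent signs. After multiplication by a known constant, its entries lie in $\{0,\pm1\}$. Also, the sum of a fixed set of its rows is uniform on $\{\pm1\}^d$. This set is the first row for AMS and SRHT, all rows for CountSketch, and the first block for the sparse embedding.

Call $g$ *$\tau$-generic* if $|\langle k,g\rangle|\ge\tau\|k\|_\infty^{-d}$ for every nonzero $k\in\mathbb Z^d$. Almost every $g$ is $\tau$-generic for some $\tau>0$, because the excluded slabs have widths $O(\tau\|k\|_\infty^{-d-1})$, which are summable.

**Theorem 6.1.** Let $N\ge2$, and let $g_1$ be $\tau$-generic. Let $\Lambda\ge2$ be a known bound on $L$, $1/\mu$, $\|w^*\|$, $\|g_1\|$, $1/\tau$ and $1/\delta$. There is $t_0=O((d^3+d\log\Lambda)/(\mu\eta))$ such that, with probability at least $1-\delta$, the server computes
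$$R_tP\quad\text{and}\quad P^\top(w_t-w_{t_0})\qquad\text{for all }t\ge t_0,$$
where $P$ is one signed permutation matrix. Decoding each sketch takes $\operatorname{poly}(d,\log\Lambda)$ time and uses only the messages of client 1.

*Proof.* Take $n=\Theta(d^2+\log(1/\delta))$ rounds starting at $t_0$, and let $X\in\{\pm1\}^{n\times d}$ collect their uniform sign vectors. A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. So each row $x$ enlarges the span of the vectors $(1,(x_ix_j)_{i<j})$ with probability at least $1/4$, until the span is full. With probability $1-\delta/3$ it becomes full. Then $X$ has rank $d$, because $\langle v,x\rangle^2$ has constant term $\|v\|^2$.

Put $B=3\cdot2^{n/2}(d+1)d^{d/2}$ and $\epsilon=\tau(4nB)^{-d-1}$. By Fact 3.3 and the maximal inequality for nonnegative supermartingales, with probability $1-\delta/3$ we have $\sqrt d\,\|\nabla f_1(w_t)-g_1\|\le\epsilon$ for all $t\ge t_0$.

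**Finding a column space.** Let $X'$ be $X$, possibly with one further row of a rescaled $R_t$, $t\ge t_0$, appended. Say it has $n'$ rows. Rounding the messages gives an integer vector $\tilde y$ with $\|\tilde y-X'g_1/\epsilon\|_\infty\le2$. Consider the lattice of vectors $(k,\langle k,\tilde y\rangle)$ with $k\in\mathbb Z^{n'}$.

By Cramer's rule, $\ker X'^\top$ contains $n'-d$ independent integer vectors with $\|k\|_1\le(d+1)d^{d/2}$. Their lattice vectors have norm at most $3\|k\|_1$. The first $j$ vectors of an LLL-reduced basis are at most $2^{(n'-1)/2}$ times as long as the longest of any $j$ independent lattice vectors [LLL82, (1.12)]. So the first $n'-d$ have norm at most $B$.

If such a vector had $X'^\top k\neq0$, genericity would give
$$|\langle k,\tilde y\rangle|\ge\tau(nB)^{-d}/\epsilon-2nB>B,$$
a contradiction. Hence these vectors span $\ker X'^\top$, and the server knows the column space of $X'$.

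**Finding the columns.** From the column space of $X$, select $d$ independent rows $X_I$ and compute $U=XX_I^{-1}$. Write a symmetric matrix as $Z=X_IDX_I^\top$. The diagonal entries of $UZU^\top$ are the numbers $x^\top Dx$, as $x$ runs over the rows of $X$. They are all equal exactly when $D$ is diagonal.

A linear system therefore yields the space of such $Z$. For two random elements of it, $Z_1Z_2^{-1}=X_ID_1D_2^{-1}X_I^{-1}$. If the random coefficients are integers from a range of size $O(d^2/\delta)$, this matrix exists and has distinct rational eigenvalues with probability $1-\delta/3$, by the Schwartz–Zippel lemma. Its eigenvectors, scaled to sign vectors, give $X_IP$ and hence $XP$.

Finally, append any row of any $R_t$ with $t\ge t_0$. Since $X$ has rank $d$, each column of $XP$ extends uniquely to the column space of $X'$. This gives $R_tP$, and the update rule gives the iterates. ∎

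## 7 Conclusion

Keeping Gaussian sketches secret prevents full recovery of the local losses exactly when there are at most $d$ clients. For the usual discrete sketches, the secret is lost with two clients.

Our results concern the noise-free algorithm with one local step and individually visible messages. The attacks rely on high precision, and we make no claim for fixed-width floating point. Theorem 5.2 is qualitative and is not a differential privacy guarantee. The core itself can be sensitive, and in a small parametric family it can determine the data. Finding the modulus of continuity in Theorem 5.2 when $N\ll d$ remains open.

# Appendix

**Roadmap.** Appendix A collects probability tools. Appendices B, C and D prove Theorems 4.4, 5.1 and 5.2. Auxiliary symbols are local to each appendix.

## A Probability

Here $R$ is a Gaussian sketch and $S=R^\top R$.

**Fact A.1** ([CW01]). A nonzero polynomial $\psi$ of degree at most $k$ in independent Gaussian variables satisfies $\Pr[|\psi|\le a\|\psi\|_{L^2}]\le O(k)\,a^{1/k}$.

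**Lemma A.2.** For $g\ne0$, the step $\Delta=-\eta Sg$ has density
$$c_{b,d,\eta}\,\|g\|^{1-b}\,\zeta^{(b-d-1)/2}\exp\Big(-\frac{b\|\Delta\|^2}{2\eta\zeta}\Big)\quad\text{on the half-space }\zeta:=-\langle g,\Delta\rangle>0.$$

*Proof.* Let $u=g/\|g\|$ and $s=\|Ru\|^2\sim\chi^2_b/b$. Then $Su=su+\sqrt{s/b}\,\xi$, where $\xi$ is an independent standard Gaussian vector in $u^\perp$. So $v=Su$ has density proportional to $s^{(b-d-1)/2}e^{-b\|v\|^2/(2s)}$, where $s=\langle u,v\rangle>0$. Rescale by $-\eta\|g\|$. ∎

**Lemma A.3.** Almost surely, $w_t\to w^*$ exponentially fast, and $\|S_t\|\le t$ for large $t$. Let $\psi(u,R)$ be a polynomial of degree at most four in $R$, continuous in the unit vector $u$ and nonzero for each $u$. If $u_t$ is a function of $w_t$, then almost surely $|\psi(u_t,R_t)|\ge t^{-8}$ for large $t$.

*Proof.* Apply the Borel–Cantelli lemma, using Fact 3.3, $\mathbb E\|S\|<\infty$ and Fact A.1, respectively. The norms $\|\psi(u,\cdot)\|_{L^2}$ are bounded below by compactness. ∎

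## B The Efficient Attack: Proof of Theorem 4.4

Call a quantity *moderate* if it is at most $\Lambda^{\operatorname{poly}(d)}$. The symbol $\lesssim$ hides moderate factors. Let $\sigma=\|\nabla f(w_{t_0})\|$. By Fact 3.3, with probability $1-\delta/3$ we have $\sigma\le\epsilon/K$ for a prescribed moderate $K$, which we take large enough. Then $\|J^{\pm1}\|\lesssim1$. Condition on $w_{t_0}$ and renumber the rounds so that $t_0=0$.

### B.1 The Regression

Put $v_t=J(w_t-w_0)$ and $r_t=JR_t^\top e_1$. In the coordinate $v$, write the gradient of $f_c$ as $a_c+A_cv$ and that of $f$ as $a+Av$. Then $a_c=e_c$ for $c\le d$, $\|a\|\lesssim\sigma$ and $\|A^{-1}\|\lesssim1$. Let $B(v,r)=(v^\top A_cr)_{c\le d}$. From the first column of $Y_t$ and from (1), the server knows
$$\hat r_t=r_t+B(v_t,r_t),\qquad \hat v_t=v_t+\sum_{s<t}B(v_s,v_{s+1}-v_s),\qquad y_t=\langle r_t,a+Av_t\rangle .$$

Let $\vartheta=(a',A',C)$ consist of a vector, a matrix and a bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$. It has $p=d+d^2+d^3$ entries. Define the linear functional of $\vartheta$
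$$\ell_t(\vartheta;r,v)=\langle r_t,a'+A'v_t\rangle-\langle v_t,C(v_t,r_t)\rangle-\sum_{s<t}\langle r_t,C(v_s,v_{s+1}-v_s)\rangle .$$
The server solves the $p$ equations
$$\ell_t(\vartheta;\hat r,\hat v)=y_t,\qquad t=2,5,\dots,3p-1.\tag{2}$$

**Lemma B.1.** With probability $1-2\delta/3$, we have $\|r_t\|\lesssim1$ and $\|v_t\|\lesssim\sigma$ for $t<3p$, and the matrix $\mathcal M$ with rows $\ell_t(\cdot\,;r,v/\sigma)$, $t=2,5,\dots,3p-1$, has $\|\mathcal M^{-1}\|\lesssim1$.

Assume the lemma, and let $\vartheta^*=(a,\ A-\sum_{c\le d}\langle a,e_c\rangle A_c,\ AB)$. Up to an error $\lesssim\sigma^3$,
$$\langle\hat r_t,a+A\hat v_t\rangle-y_t=\langle B(v_t,r_t),a+Av_t\rangle+\sum_{s<t}\langle r_t,AB(v_s,v_{s+1}-v_s)\rangle .$$
Replacing $(r,v)$ by $(\hat r,\hat v)$ on the right also costs $\lesssim\sigma^3$. So $\vartheta^*$ satisfies (2) up to an error $\lesssim\sigma^3$.

In the unknowns $(a',\sigma A',\sigma^2C)$, the matrix of (2) differs from $\mathcal M$ by $\lesssim\sigma$, so its inverse is moderate. The solution therefore has $\|A'-A\|\lesssim\sigma$ and $\|C-AB\|\lesssim\sigma$. Hence $\hat B=A'^{-1}C$ gives $A_1,\dots,A_d$ with error $\lesssim\sigma$.

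For $c>d$, put $\tilde r_t=\hat r_t-\hat B(\hat v_t,\hat r_t)$, which differs from $r_t$ by $\lesssim\sigma^2$. The observed number $\langle r_t,a_c+A_cv_t\rangle$ differs from $\langle\tilde r_t,a_c+A_c\hat v_t\rangle$ by $\lesssim\sigma^2$. In the unknowns $(a_c,\sigma A_c)$, this regression has a matrix within $\lesssim\sigma$ of a column submatrix of $\mathcal M$. So least squares gives $(a_c,A_c)$ with error $\lesssim\sigma$. The choice of $K$ completes the proof. ∎

### B.2 Proof of Lemma B.1

One step multiplies $\nabla f(w_t)$ by $I-\eta HS_t$. For a unit vector $u$,
$$\mu\,\big|u^\top H^{-1}u-\eta\|Ru\|^2\big|\le\|(I-\eta HS)u\|\le1+\|R\|_F^2 .$$
By Fact A.1 and Markov's inequality, with probability $1-\delta/3$, each of the $3p$ steps has $\|R_t\|\le(\Lambda d)^{O(1)}$ and changes the gradient norm by a factor within $(\Lambda d)^{\pm O(1)}$. Then $(\|\nabla f(w_t)\|/\sigma)^{\pm1}$, $\|r_t\|$ and $\|v_t\|/\sigma$ are moderate. Below we condition only on pasts that obey these bounds, and write $\tilde v=v/\sigma$.

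Call a number *large* if its reciprocal is moderate in absolute value. Call a polynomial large if it has a large coefficient. We claim that, given the past, a large polynomial of degree at most two takes a large value at $\tilde v_{t+1}$ with probability $1-\delta/(9p)$.

Indeed, $\tilde v_{t+1}$ is the image of $S_tu$, for a unit vector $u$, under an affine map that is moderate and has a moderate inverse. So the polynomial is also large as a polynomial in $S_tu$. By the proof of Lemma A.2, the density of $S_tu$ is at least $e^{-\operatorname{poly}(d)}$ on the cube of side $1/d$ centered at $u$. Expanding in Legendre polynomials on this cube shows that the $L^2$ norm is large, and Fact A.1 gives the claim. The same claim holds for affine functions of the Gaussian vector $r_t$.

Fix a row index $t$, and condition on $R_0,\dots,R_{t-3}$. This fixes $\tilde v_0,\dots,\tilde v_{t-2}$ and the earlier rows of $\mathcal M$. Choose a unit vector $\vartheta$ orthogonal to those rows, and view $\ell_t(\vartheta;r,\tilde v)$ as a polynomial in $(\tilde v_{t-1},\tilde v_t,r_t)$. Its coefficients include:

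- $-C$, on the monomials $r_t\otimes\tilde v_{t-1}\otimes\tilde v_t$;
- $A'$, on the monomials $r_t\otimes\tilde v_t$;
- $a'$ plus a moderate linear function of $C$, on the monomials $r_t$.

So the polynomial is large. It has degree at most two in each of $\tilde v_{t-1}$ and $\tilde v_t$, and it is linear in $r_t$. Reveal these three vectors in order, each time applying the claim to one coefficient of the polynomial in the remaining vectors. With probability $1-\delta/(3p)$, the final value is large.

Thus every row is at a large distance from the span of the earlier rows. The product of these $p$ distances is $|\det\mathcal M|$, which is therefore large. The entries of $\mathcal M$ are moderate, so $\mathcal M^{-1}$ is moderate by Cramer's rule. ∎

## C Learning the Core: Proof of Theorem 5.1

The time average of $\langle y_{c,t},y_{c',t}\rangle$ tends to $\langle g_c,g_{c'}\rangle$, by Lemma A.3 and the strong law. This gives $GG^\top$. Now fix $k\ge0$ and $c,c'$ with $g_c\ne0$. The server can compute
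$$W_t=\frac{\langle y_{c',t+k+1},\bar y_{t+k+1}\rangle}{-\eta\langle y_{c,t},\bar y_t\rangle}.$$
With $u_t=\nabla f(w_t)/\|\nabla f(w_t)\|$, its linearization is
$$W_t^0=g_{c'}^\top S_{t+k+1}(I-\eta HS_{t+k})\cdots(I-\eta HS_{t+1})\,\frac{(I-\eta HS_t)u_t}{-\eta\,g_c^\top S_tu_t}.$$
After dividing out $\|\nabla f(w_t)\|$, the numerators and denominators of $W_t$ and $W_t^0$ differ by exponentially small amounts. By Lemma A.3, the numerators and the reciprocals of the denominators grow at most polynomially. So $W_t-W_t^0\to0$ almost surely.

We claim that, conditioned on $\|Rg_c\|>M$,
$$\frac{(I-\eta HS)u}{-\eta\,g_c^\top Su}\longrightarrow\frac{Hg_c}{\|g_c\|^2}\quad\text{in probability as }M\to\infty,\text{ uniformly in unit }u.\tag{3}$$
Let $e=g_c/\|g_c\|$, and write $R=\rho e^\top+R_\perp$ with $\rho=Re$. The conditioning affects only $\rho$. We have
$$Su=\langle\rho,Ru\rangle e+R_\perp^\top Ru,\qquad g_c^\top Su=\|g_c\|\langle\rho,Ru\rangle .$$
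Let $\alpha\in[0,\pi]$ be the angle between $u$ and $e$. Put $a=\|\rho\||\cos\alpha|+\sin\alpha$, which is at least $1$ for large $M$. Then $\|Ru\|/a$ is uniformly bounded in probability. Also,
$$\frac{\langle\rho,Ru\rangle}{a\|\rho\|}=\frac{\|\rho\|\cos\alpha+Z\sin\alpha}{a},\qquad Z\sim\mathcal N(0,1/b),$$
with $Z$ independent of $\rho$. By Fact A.1, the reciprocal of this quantity is uniformly bounded in probability. Hence $(1+\|R_\perp^\top Ru\|)/|\langle\rho,Ru\rangle|$ is $O(1/M)$ in probability, which proves (3).

Let $W$ be the random variable obtained from $W^0_t$ by replacing the fraction with $Hg_c/\|g_c\|^2$. It is integrable, and
$$\mathbb EW=g_{c'}^\top(I-\eta H)^kHg_c/\|g_c\|^2 .$$
Let $\varphi$ be truncation to $[-\ell,\ell]$. The server averages $\varphi(W_t)$ over the multiples $t$ of $k+2$ for which $\|y_{c,t}\|>M$. Since $\|R_tg_c\|$ has a bounded density, this test agrees with $\|R_tg_c\|>M$ for all large $t$, by Lemma A.3 and Borel–Cantelli. The latter event is independent of the past and has a fixed positive probability.

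By (3) and the strong law for bounded martingale differences, the upper limit of these averages is almost surely within $o(1)$ of $\mathbb E\varphi(W)$ as $M\to\infty$. Letting $M$ and then $\ell$ tend to infinity through the integers gives $\mathbb EW$. Induction on $k$ now gives every $GH^kG^\top$.

These matrices contain all inner products of the vectors $H^jg_c$. In general position those vectors span $\mathbb R^d$. So two instances with the same matrices are related by an orthogonal map taking $H^jg_c$ to $H'^jg'_c$, and this map conjugates $H$ to $H'$. ∎

## D Continuity of the Transcript: Proof of Theorem 5.2

### D.1 Preliminary

It suffices to prove continuity at $\theta=0$, since the result can then be applied to the pairs $(F^\theta,F')$ and $(F^\theta,F)$. Translate so that $w^*=0$. The initial point remains Gaussian.

The messages are equivalent to the sketched gradients of $f_1,\dots,f_{N-1}$ and $f$. We also give the server the sketched gradients of $d-N$ fixed linear functions, chosen to extend $g_1,\dots,g_{N-1}$ to $d-1$ independent vectors. This can only increase total variation distances. After a rotation and an invertible linear recombination of the messages, we may redefine
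$$F^\theta=(h^\theta,f^\theta):\mathbb R^d\to\mathbb R^{d-1}\times\mathbb R,\qquad Dh^\theta(0)=[\,I_{d-1}\ \ 0\,].$$
The iterates are driven by $f^\theta$ alone. We define $Y_t$ and $z_t=DF^\theta(w_t)(w_{t+1}-w_t)$ using this new map. The difference $h^\theta-h$ is $\theta$ times an analytic map whose derivative vanishes at $0$. The difference $f^\theta-f$ is $\theta$ times an analytic function whose gradient and Hessian vanish at $0$.

Let $\zeta_t$ be minus the last coordinate of $z_t$. Let
$$\Sigma_t=Dh^\theta(w_t)(I-uu^\top)Dh^\theta(w_t)^\top,\qquad u=\nabla f^\theta(w_t)/\|\nabla f^\theta(w_t)\|.$$

**Lemma D.1.** Given the trajectory, the $Y_t$ are independent, and the law of $Y_t$ is a function of $(z_t,\Sigma_t)$ that does not depend on $\theta$. Replacing $\Sigma_t$ by $\Sigma'_t$ changes this law by $O(\|\Sigma_t^{-1}\|\,\|\Sigma_t'-\Sigma_t\|)$ in total variation.

*Proof.* Let $a=R_tu/\|R_tu\|$, and split $R_t=aa^\top R_t+(I-aa^\top)R_t$. The vector $a$ is uniform on the sphere and independent of $R_t^\top a$, which determines the step. Given both, the second part is a Gaussian matrix from $u^\perp$ to $a^\perp$. So $Y_t$ has the conditional law of
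$$-\frac{z_ta^\top}{\sqrt{\eta\zeta_t}}+\begin{bmatrix}\Sigma_t^{1/2}\,\Xi\\0\end{bmatrix}(I-aa^\top),$$
where $\Xi$ has independent $\mathcal N(0,1/b)$ entries. The bound follows from Pinsker's inequality for Gaussian laws. ∎

### D.2 Typical Trajectories

In this subsection $\theta=0$. Put
$$\kappa_t=e_d^\top Hw_t,\qquad \Pi_t=\prod_{s<t}\frac{2\kappa_s-\kappa_{s+1}}{\kappa_s}.$$

**Lemma D.2.** There are constants $q\in(0,1)$ and $\gamma\in\mathbb R$ such that, almost surely, the following quantities never vanish and satisfy
$$\|w_t\|=q^{t+o(t)},\quad|\kappa_t|=q^{t+o(t)},\quad\zeta_t=q^{2t+o(t)},\quad\det\Sigma_t=q^{o(t)},\quad|\Pi_t|=q^{\gamma t+o(t)}.$$

*Proof.* Let $u_t=Hw_t/\|Hw_t\|$. By Lemma A.3, up to an exponentially small error,
$$Hw_{t+1}/\|Hw_t\|=(I-\eta HS_t)u_t .$$
Lemma A.3 also applies to the polynomials
$$\psi_1=\|(I-\eta HS)u\|^2,\qquad\psi_\pm=e_d^\top(I\pm\eta HS)u,\qquad\psi_2=\|Ru\|^2 .$$
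So, up to factors tending to one, and with each $\psi$ evaluated at $(u_t,R_t)$,
$$\frac{\|Hw_{t+1}\|^2}{\|Hw_t\|^2}=\psi_1,\quad\frac{\kappa_{t+1}}{\|Hw_t\|}=\psi_-,\quad\frac{2\kappa_t-\kappa_{t+1}}{\|Hw_t\|}=\psi_+,\quad\frac{\zeta_t}{\eta\|Hw_t\|^2}=\psi_2.\tag{4}$$

Consider the Feller kernel $\mathcal K$ on projective space given by $u\mapsto(I-\eta HS)u$. By Lemma A.2, this vector has a density that is positive on an open affine half-space. So each $\mathcal K(u,\cdot)$ is equivalent to the uniform measure, and $\mathcal K$ has a unique invariant probability $\nu$.

For Lipschitz $\varphi$, the difference $\varphi(u_{t+1})-\mathcal K\varphi(u_t)$ is a bounded martingale difference plus $o(1)$. Hence, almost surely, every limit of the empirical measures of $(u_t)$ is invariant. The empirical measures therefore converge to $\nu$.

By Fact A.1, each $\log|\psi(u,R)|$ has second moment bounded uniformly in $u$. Its mean is thus continuous in $u$, and it is even. By the martingale strong law, the time average of $\log|\psi(u_t,R_t)|$ converges to the $\nu$-integral of this mean.

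For $\psi_1$ this gives the rate $q>0$ of $\|w_t\|$, and $q<1$ by Lemma A.3. The rates of $\kappa_t$ and $\zeta_t$ follow from (4). The rate of $\Pi_t$ follows from (4) and the identity
$$\Pi_t=\frac{\kappa_t}{\kappa_0}\prod_{s<t}\frac{2\kappa_s-\kappa_{s+1}}{\kappa_{s+1}} .$$
For $\Sigma_t$, use $\det\Sigma_t=(\det DF(w_t))^2/\|\nabla f(w_t)\|^2$ and
$$\det DF(w)=e_d^\top Hw+O(\|w\|^2).\tag{5}$$
Finally, none of the quantities vanishes, because finite trajectories have densities and nonzero analytic functions have null zero sets. ∎

Fix $\delta>0$ and $\varepsilon=1/100$. Let $\Omega_T$ be the open set of trajectories $w=(w_0,\dots,w_T)$ on which the five quantities above lie strictly within a factor $Mq^{-\varepsilon t}$ of $q^t$, $q^t$, $q^{2t}$, $1$ and $q^{\gamma t}$, at every index where they are defined. For $M$ large, $\Pr[\Omega_T]\ge1-\delta$ for all $T$. These trajectories stay in the ball of radius $M$.

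Below, $C$ denotes constants that do not depend on $T$, $\theta$ or $w\in\Omega_T$.

### D.3 The Linearized Equations

For a sequence $x$, let $\|x\|_{\beta}=\max_tq^{-\beta t}\|x_t\|_\infty$. Let $Z^\theta(w)$ be the sequence $(z_0,\dots,z_{T-1})$ computed from $F^\theta$, with the last coordinate of $z_t$ multiplied by $q^{-t}$. Before this scaling, the derivative of $z_t$ at $\theta=0$ is
$$x\mapsto DF(w_t)x_{t+1}-B_tx_t,\qquad B_t=DF(w_t)-D^2F(w_t)[w_{t+1}-w_t].$$

**Lemma D.3.** One can shrink $\Omega_T$ to an open set of probability at least $1-2\delta$ so that the following holds for all large $T$. There is a subspace $\mathcal X\subset\mathbb R^{d(T+1)}$ of codimension $d$ such that, for every $w\in\Omega_T$, the map $\mathcal L=DZ^0(w)|_{\mathcal X}$ is invertible and
$$\|\mathcal L^{-1}s\|_{3/2}\le C\|s\|_{7/4}.$$

*Proof.* Write $x_t=(\bar x_t,\xi_t)\in\mathbb R^{d-1}\times\mathbb R$ and $s_t=(\bar s_t,s_{t,d})$. Let $\|s\|_{7/4}\le1$. For a time $t_0$ to be chosen, first solve the leading-order equations on $t_0\le t<T$:
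$$\bar x_{t+1}-\bar x_t=\bar s_t,\qquad\langle Hw_t,x_{t+1}\rangle-\langle H(2w_t-w_{t+1}),x_t\rangle=q^ts_{t,d}.$$
Impose $\bar x_T=0$. Then $\|\bar x_t\|\le Cq^{7t/4}$. Dividing the second equation by $\kappa_t\Pi_{t+1}$ prescribes the increments of $\xi_t/\Pi_t$, and they satisfy
$$\Big|\frac{\xi_{t+1}}{\Pi_{t+1}}-\frac{\xi_t}{\Pi_t}\Big|\le Cq^{(7/4-3\varepsilon-\gamma)t}.$$

- If $\gamma\le13/8$, impose $\xi_T=0$ and sum backward. This gives $|\xi_t|\le Cq^{(7/4-4\varepsilon)t}$.
- If $\gamma>13/8$, impose $\xi_{t_0}=0$ and sum forward. This gives $|\xi_t|\le Ct\max\{q^{(\gamma-\varepsilon)t},q^{(7/4-4\varepsilon)t}\}$.

The $d$ imposed conditions define $\mathcal X$. In both cases the solution is unique and satisfies $\|x_t\|\le Cq^{3t/2}$, with $C$ independent of $t_0$.

At time $t$, the coefficients of $DZ^0(w)$ differ from the leading-order ones by at most $Cq^{(1-2\varepsilon)t}$. On the times $t\ge t_0$, the difference thus has norm at most $Cq^{t_0/2}$ from $\|\cdot\|_{3/2}$ to $\|\cdot\|_{7/4}$. Choose $t_0$ large enough, independently of $T$, that a Neumann series inverts the exact system on these times.

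The function $\det B_t$ is analytic in $(w_t,w_{t+1})$. It is not identically zero, as we see by taking $w_{t+1}=w_t$ and using (5). At a cost of $\delta$ in probability, we may therefore require that $|\det B_t|$ exceed a positive constant for all $t<t_0$. The remaining $t_0$ equations are then solved backward, one at a time, with bounded loss. ∎

### D.4 Changing the Trajectory

Let $w\in\Omega_T$ and $\|x\|_{3/2}\le1$, and put $E=DZ^\theta(w+x)-DZ^0(w)$. Its block row $E_t$ involves only the times $t$ and $t+1$. Taylor's theorem and the vanishing conditions of Section D.1 give
$$\|Z^\theta(w)-Z^0(w)\|_{7/4}\le C\theta,\qquad\|E_t\|\le C(\theta+\|x\|_{3/2})\,q^{t/2}.\tag{6}$$
Indeed, changing $\theta$ changes $Z_t$ by at most $C\theta q^{(2-3\varepsilon)t}$ and its derivative by at most $C\theta q^{(1-2\varepsilon)t}$. Adding $x$ changes the derivative by at most $Cq^{-t}q^{3t/2}\|x\|_{3/2}$.

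By (6) and Lemma D.3, for small $\theta$ the map
$$x\mapsto x-\mathcal L^{-1}\big(Z^\theta(w+x)-Z^0(w)\big)$$
is a contraction of a ball in $(\mathcal X,\|\cdot\|_{3/2})$. The radius of the ball and the allowed range of $\theta$ do not depend on $T$ or $w$. Call the fixed point $x(w)$, and put $\Phi(w)=w+x(w)$. Then
$$Z^\theta(\Phi(w))=Z^0(w),\qquad\|x(w)\|_{3/2}\le C\theta.\tag{7}$$
The map $\Phi$ is continuously differentiable by the implicit function theorem.

**Injectivity.** Suppose $\Phi(w)=\Phi(\tilde w)$. Then $\tilde w-w\in\mathcal X$ has norm at most $2C\theta$, and $Z^0(\tilde w)=Z^0(w)$. Uniqueness of the fixed point at $\theta=0$ gives $\tilde w=w$.

**Volume.** The map $\Phi$ preserves each coset of $\mathcal X$. Differentiating (7) along $\mathcal X$ gives
$$1/\det D\Phi=\det(I+E\mathcal L^{-1}).$$
Conjugate $E\mathcal L^{-1}$ by the diagonal matrix of weights $q^{7t/4}$. By (6), (7) and Lemma D.3, each row at time $t$ then has $\ell_1$ norm at most $C\theta q^{(1/2+3/2-7/4)t}=C\theta q^{t/4}$. Hadamard's inequality yields
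$$|\det D\Phi|\ge\prod_t(1+C\theta q^{t/4})^{-d}\ge e^{-C\theta}.$$

**Density.** Let $p^\theta$ be the density of the trajectory under $F^\theta$, and let $w'=\Phi(w)$. By (7), the two trajectories have the same $\zeta_t>0$. Their steps $\Delta_t$ and $\Delta_t'$ and their gradients satisfy
$$\frac{\big|\|\Delta'_t\|^2-\|\Delta_t\|^2\big|}{\zeta_t}\le C\theta q^{(1/2-2\varepsilon)t},\qquad\frac{\|\nabla f^\theta(w_t')-\nabla f(w_t)\|}{\|\nabla f(w_t)\|}\le C\theta q^{(1/2-\varepsilon)t}.$$
Both bounds are summable in $t$. The Gaussian density of $w_0$ changes by a factor $e^{O(\theta)}$. So Lemma A.2 gives $p^\theta(\Phi(w))\ge e^{-C\theta}p^0(w)$.

**Messages.** The two trajectories have the same $z_t$. The gradient bound above gives $\|\Sigma'_t-\Sigma_t\|\le C\theta q^{(1/2-\varepsilon)t}$. Since $\Sigma_t$ is bounded, the bound on its determinant gives $\|\Sigma_t^{-1}\|\le Cq^{-\varepsilon t}$. By Lemma D.1, the conditional laws $Q^0_w$ and $Q^\theta_{\Phi(w)}$ of the first $T$ rounds are within $C\theta$ in total variation.

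**Putting things together.** For any event $\mathcal E$ that depends on the first $T$ rounds, the change of variables $\Phi$ gives
$$P^\theta(\mathcal E)\ge\int_{\Omega_T}Q^\theta_{\Phi(w)}(\mathcal E)\,p^\theta(\Phi(w))\,|\det D\Phi(w)|\,\mathrm dw\ge e^{-C\theta}\big(P^0(\mathcal E)-2\delta-C\theta\big).$$
Thus $P^0(\mathcal E)-P^\theta(\mathcal E)\le2\delta+C\theta$, uniformly in $T$. Such events form an algebra that generates the $\sigma$-algebra of the infinite transcript, so the total variation distance obeys the same bound. Letting $\theta\to0$ and then $\delta\to0$ proves the theorem. ∎
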